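# THE ORDINAL LENGTH OF POLICY IMPROVEMENT UNDER THE DOEBLIN CONDITIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper treats Howard's policy improvement procedure [8] for the average reward, with countably many states, finite action sets and bounded rewards. Under a uniform Doeblin condition (UD), Kadota [9] proved that an improvement step never lowers the average reward. He also proved that the average reward is continuous on the compact space of stationary policies. A procedure which does not stop can therefore be restarted from a limit point of its iterates, and so be continued through the ordinals. We determine how long it may have to be continued. Under (UD), *$\omega^\omega$ steps reach an average optimal policy if the limit points are suitably chosen, and no smaller ordinal suffices for all models.*

Section 2 defines the procedure. Section 3 proves the bound $\omega^\omega$, allowing several ergodic classes. It also shows that every choice of limit points succeeds at some countable ordinal. Section 4 shows that both statements are best possible, even with three actions per state, one ergodic class for each stationary policy, and Kadota's stronger Condition (LD). For each $n$ we give a model with optimal average reward 1, and an initial policy from which every run stays arbitrarily near 0 for $\omega^n$ steps. Thus the ordinary procedure can fail, and no fixed number of nested restarts repairs it. With badly chosen limit points, any given countable ordinal can be exceeded. Section 5 identifies the feature of (LD) which permits this.

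Convergence theorems under further recurrence assumptions go back to Derman [4]. If one fixed state is reached in uniformly bounded mean time, the problem reduces to a discounted one; see Akian and Gaubert [1] and Feinberg and Huang [6]. The closest negative result known to us is Dekker's [3]: in a multichain model with finitely many states and compact action sets, the first $\omega$ steps can fail. Arapostathis [2] observed, for controlled diffusions, that transfinite policy iteration ends at a countable ordinal, and Theorem 1(a) uses the same monotonicity argument. We know of no earlier determination of the ordinals needed. The idea of delaying a good switch by short-lived ones comes from the finite lower bounds of Friedmann [7] and Fearnley [5]; see also Zhong and Ye [11].

## 2. Preliminaries.

Let $S$ be the countable state space and $A_i$ the finite action set at $i$. Action $a$ at $i$ has the reward $r(i,a)$ and the row vector $p(i;a)$ of transition probabilities. The rewards are bounded. The set $F=\prod_iA_i$ of stationary policies is compact and metrizable in the product topology.

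For $f\in F$, write $r(f)$ for the reward vector, $P(f)$ for the transition matrix, and $P(f)^*$ for the Cesàro limit of its powers. Let $x(\pi)$ be the vector of lower limiting average rewards of a policy $\pi$, and let $x^*=\sup_\pi x(\pi)$. We call $f$ *average optimal* if $x(f)=x^*$.

The Doeblin condition for $f$ requires a finite set $K_f$, an integer $l\ge1$ and a number $c>0$ such that

$$P(f)^l(i,K_f)\ge c\qquad\text{for all } i\in S. \tag{1}$$

In that case each row of $P(f)^*$ is a mixture of the stationary distributions of finitely many ergodic classes. The union of these classes is $R(f)=\{i: P(f)^*_{ii}>0\}$. The next two conditions are from [9], where Theorem 6 shows that the second implies the first.

CONDITION (UD). Every $f\in F$ satisfies the Doeblin condition, and the sums $\sum_{k=0}^n(P(f)^k-P(f)^*)(i,E)$ are bounded uniformly in $f$, $n$, $i$ and $E\subset S$.

CONDITION (LD). Inequality (1) holds with $l,c$ independent of $f$, and with $K_f$ consisting of one state from each cyclic subclass of each ergodic class.

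Under (UD) we use three results of [9].

(K1) For each $f$ we have $x(f)=P(f)^*r(f)$. There is a unique bounded $h(f)$ with $x(f)+h(f)=r(f)+P(f)h(f)$ and $P(f)^*h(f)=0$ (Theorem 2(a)).

(K2) The vectors $h(f)$ are uniformly bounded. Each component of $x(f)$, $h(f)$ and $P(f)^*$ is continuous in $f$ (Lemma 4, applied also to indicator rewards).

(K3) Some $f\in F$ is average optimal. This follows from Theorem 3, since a lower Cesàro limit does not exceed the lower Abel limit.

Put

$$u_f(i,a)=p(i;a)x(f)-x(f)_i,\qquad v_f(i,a)=r(i,a)+p(i;a)h(f)-x(f)_i-h(f)_i .$$

Both quantities are continuous in $f$ and vanish at $a=f(i)$. Let $v(f,g)$ be the vector with components $v_f(i,g(i))$. Then

$$P(g)^*v(f,g)=x(g)-P(g)^*x(f). \tag{2}$$

*Howard's step* $\Phi:F\to F$ chooses at each $i$ an action which maximizes $(u_f(i,a),v_f(i,a))$ lexicographically. It keeps $f(i)$ if this is a maximizer, and otherwise takes the first maximizer in a fixed ordering of $A_i$. This is the greedy form of the step in [9, Theorem 4].

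A *run* is a family $(f_\alpha)$, indexed by the countable ordinals or an initial segment of them, with the following properties.

- $f_{\alpha+1}=\Phi f_\alpha$.
- At a limit ordinal $\lambda$, $f_\lambda=\lim_n f_{\alpha_n}$ for some sequence $\alpha_n\uparrow\lambda$.

By compactness, every run of countable length can be continued.

## 3. Upper bounds for the length of a run.

Condition (UD) is assumed throughout this section. A bounded vector $x$ is *superharmonic* if $p(i;a)x\le x_i$ for all $i,a$. A pair $(f,g)$ is *admissible* if $v(f,g)\ge0$ on $R(g)$. We shall use the following consequence of (K2):

$$g_n\to g\ \text{ and }\ i\in R(g)\quad\Longrightarrow\quad i\in R(g_n)\ \text{ for all large } n. \tag{3}$$

LEMMA 1. (a) *The pair $(f,\Phi f)$ is admissible, and so is every limit of admissible pairs.*

(b) *Along a run, $x(f_\alpha)$ is non-decreasing. At a limit ordinal $\lambda$, the vector $x(f_\lambda)$ equals $\sup_{\alpha<\lambda}x(f_\alpha)$ and is superharmonic.*

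PROOF. Let $g=\Phi f$. The vector $P(g)x(f)-x(f)$ is non-negative and is annihilated by $P(g)^*$, so it vanishes on $R(g)$. The lexicographic rule then gives $v(f,g)\ge0$ on $R(g)$. Admissibility passes to limits by (3).

By (2), $x(g)\ge P(g)^*x(f)\ge x(f)$. Transfinite induction and (K2) now give the monotonicity and the formula at limit ordinals. Finally,

$$p(i;a)x(f_\alpha)\le (P(f_{\alpha+1})x(f_\alpha))_i\le x(f_{\alpha+1})_i .$$

Letting $\alpha\uparrow\lambda$ proves superharmonicity. ∎

Let $K\subset S$ be finite. Call $(g,g')$ a *$K$-step* if it is admissible, $x(g)=x(g')$ is superharmonic, and $g'=\Phi g$ on $K$. A *$K$-chain of length $L$* is a sequence $(g_0,\dots,g_L)$ whose consecutive pairs are $K$-steps. Any single policy is a chain of length 0.

LEMMA 2. *Let $K_n\uparrow S$ be finite sets. Suppose that for each $n\ge1$ there is a $K_n$-chain of length $n$ with average reward $x_n$, and that $x_n\to x$ pointwise. Then $x=x^*$.*

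PROOF. Every $K$-step $(g,g')$ has the following properties.

(i) $v(g,g')\ge0$ on $K$.

(ii) For every $f\in F$, $v(g,g')\ge v(g,f)$ on $K\cap R(f)$.

(iii) $g'=g$ on $K\cap R(g')$.

Indeed, $x(g)=x(g')$ gives $u_g(i,g'(i))=0$. Hence for $i\in K$ the action $g'(i)$ maximizes $v_g(i,a)$ among the actions with $u_g(i,a)=0$. These include $g(i)$, which proves (i). They include $f(i)$ when $i\in R(f)$, because $x(g)-P(f)x(g)$ is non-negative and is annihilated by $P(f)^*$. This proves (ii). By (2), $P(g')^*v(g,g')=0$, so admissibility gives $v(g,g')=0$ on $R(g')$. On $K\cap R(g')$ the action $g(i)$ is therefore a maximizer and is kept. This proves (iii).

Pass to a subsequence of the chains along which the $j$-th term converges, for every $j$, to a policy $g_j$. Each $g_j$ has average reward $x$, and $x$ is superharmonic. By (K2) and (3), each pair $(g_j,g_{j+1})$ satisfies (i)–(iii) with $S$ in place of $K$.

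Fix $j$, and put $P=P(g_{j+1})$ and $d=h(g_{j+1})-h(g_j)$. By (iii), every ergodic class of $g_{j+1}$ is one of $g_j$, with the same transition probabilities. Thus (K1) gives

$$P^*d=0,\qquad d=v(g_j,g_{j+1})+Pd .$$

By (i) we have $d\ge Pd$, hence $d\ge P^*d=0$, and hence $d\ge v(g_j,g_{j+1})$. For any $f\in F$, (ii) and (2) yield

$$P(f)^*\bigl(h(g_{j+1})-h(g_j)\bigr)\ \ge\ x(f)-P(f)^*x\ \ge\ x(f)-x .$$

The partial sums over $j$ of the left side are bounded. Hence $x(f)\le x$, and (K3) finishes the proof. ∎

A limit of Howard steps need not be a Howard step, since a strict comparison may become a tie. The next lemma chooses the limit points so that such ties accumulate. On a finite set of states, only finitely many can do so.

LEMMA 3. *For every finite $K$ and integer $L\ge1$ there is an integer $N$ with the following property. From every initial policy there is a run $(f_\beta)_{\beta\le\alpha}$, with $\alpha\le\omega^N$, such that $f_\alpha$ is the last term of a $K$-chain of length $L$.*

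PROOF. Let $e(f)$ count the equalities that hold among

$$u_f(i,a)=u_f(i,a'),\qquad v_f(i,a)=v_f(i,a')\qquad(i\in K;\ a,a'\in A_i).$$

Strict inequalities persist under small changes of $f$. Consequently,

$$\begin{gathered}\text{if } g^n\to g \text{ and } e(g^n)=e \text{ for all } n, \text{ then } e(g)\ge e;\\ \text{if also } e(g)=e, \text{ then } \Phi g^n=\Phi g \text{ on } K \text{ for large } n.\end{gathered} \tag{4}$$

The *type* of a $K$-chain $(g_0,\dots,g_j)$, $j\le L$, is $(e(g_0),\dots,e(g_j))$. Order the types lexicographically, a proper initial segment being smaller. There are finitely many types, say $N$. The *rank* of a chain is the number of types smaller than its own.

We prove the following assertion by induction on the integer $k\ge0$.

*From every initial policy there are a run $(f_\beta)_{\beta\le\alpha}$, with $\alpha\le\omega^k$, and a $K$-chain of length at most $L$ ending at $f_\alpha$. All terms of the chain lie in the closure of $\{f_\beta:\beta\le\alpha\}$, and the chain has either length $L$ or rank at least $k$.*

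For $k=0$ take $\alpha=0$. Assume the assertion for $k$. Apply it to the initial policy, reaching an index $\alpha_1$. Make one Howard step and apply it again, reaching $\alpha_2$, and so on. Every $\alpha_n$ is less than $\omega^{k+1}$. If one of the chains obtained has length $L$, we stop there.

Otherwise let $\lambda=\sup_n\alpha_n\le\omega^{k+1}$. Append $f_{\alpha_n+1}$ to the $n$-th chain. Along a subsequence, the chains have a common type $(e_0,\dots,e_j)$ with $j<L$, and the extended sequences converge to some $(g_0,\dots,g_{j+1})$.

The $n$-th chain lies in the closure of the $n$-th segment of the run. Therefore each of $g_0,\dots,g_{j+1}$ is a permissible value of $f_\lambda$. By Lemma 1, these policies have a common superharmonic average reward, and consecutive pairs are admissible.

Let $t$ be the least index $t\le j$ with $e(g_t)>e_t$, and let $t=j+1$ if there is none. By (4), $(g_0,\dots,g_t)$ is a $K$-chain whose type exceeds $(e_0,\dots,e_j)$. Its rank is thus at least $k+1$. Choosing $f_\lambda=g_t$ completes the induction.

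No chain has rank $N$ or more, so the case $k=N$ proves the lemma. ∎

THEOREM 1. *Suppose Condition (UD) holds.*

(a) *Every run indexed by all countable ordinals reaches an average optimal policy.*

(b) *From every initial policy there is a run for which $f_{\omega^\omega}$ is average optimal.*

PROOF. (a) A non-decreasing real function on the countable ordinals is eventually constant. Since $S$ is countable, $x(f_\alpha)$ is constant from some countable limit ordinal $\lambda$ on. Then $(f_\lambda,\dots,f_{\lambda+n})$ is a $K$-chain for all $K$ and $n$, and Lemma 2 applies.

(b) Take finite sets $K_n\uparrow S$. Apply Lemma 3 successively with $K=K_n$ and $L=n$, making one Howard step after each application. The indices $\alpha_n$ so reached are less than $\omega^\omega$, so their limit $\lambda$ is at most $\omega^\omega$. Lemmas 1 and 2 give $x(f_\lambda)=x^*$. Every continuation retains this average reward. ∎

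## 4. Examples showing that the bounds are sharp.

The models consist of five blocks on a circle. Travelling round the circle earns 1 per step. Along the run, however, one block always closes a shorter loop of average reward near 0. At each step that block opens, and the next block closes a slightly better loop. Each block has $m$ stages at which it can close. When the first stages become tied at a limit ordinal, a later stage takes over.

Fix an integer $m\ge2$, a number $0<\varepsilon\le 1/(12(m+1))$ and a countable limit ordinal $\gamma$. Put $\sigma=3m+1$. Let $b$ be a strictly increasing continuous map from the ordinals $\xi\le\gamma+2$ into $[0,\varepsilon]$, with $b(0)=0$. Such a map is obtained from the partial sums of a summable family of positive numbers.

Let $Q$ be the disjoint union of countable sets $Q_1,\dots,Q_m$. Each $q\in Q$ has a weight $w_q\ge0$, a threshold $\tau_q\in[0,\varepsilon]$, and corrections $\kappa_q(\xi)\ge0$ for $\xi<\gamma$. For $X\subset Q$ put

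$$W_s(X)=\sum_{q\in X\cap Q_s}w_q .$$

We require $W_s(Q)\le\varepsilon$ and $\sum_\xi\kappa_q(\xi)\le\varepsilon$.

Block $k$, for $k$ modulo 5, contains the following states.

- *Stages* $z_k^1,\dots,z_k^m$. We write $z_k=z_k^1$.
- A *cell* $C_k^q$ and a *gate* $G_k^q$ for each $q\in Q$.
- A *probe* $O_k^\xi$ for each $\xi<\gamma$.
- An idle cell $C_k$, an idle gate $G_k$ and an idle probe $O_k$. Each has only the first action listed below for its kind.

| State | Action | Reward | Next state |
|---|---|---|---|
| $z_k^s$ | next (if $s<m$) | $1$ | $z_k^{s+1}$ |
| | leave | $1$ | $z_{k-1}$ |
| | close | $-(2m+s-1)$ | $C_k^q$ with probability $2(2m+s+3)w_q$, for $q\in Q_s$; otherwise $C_k$ |
| $C_k^q$ | off | $0$ | $G_k$ |
| | on | $1/2$ | $G_k^q$ |
| $G_k^q$ | rest | $0$ | itself or $z_{k+2}$, with probability $1/2$ each |
| | hold | $-1$ | $z_{k+2}$ |
| | fire | $-\sigma(1-\tau_q)$ | $O_k^\xi$ with probability $\frac{\sigma\kappa_q(\xi)}{(\sigma+1)(1-b(\xi))}$; otherwise $O_k$ |
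| $O_k^\xi$ | pass | $0$ | $z_{k+1}$ |
| | divert | $(\sigma+1)b(\xi)-\sigma$ | $O_{k-1}$ |

The probes matter only in Theorem 3. Note that *close* leads to the idle cell with probability at least $1/2$.

Denote the transition law of the table by $\tilde p$. In the actual model, every action keeps the state fixed with probability $1/2$ and follows $\tilde p$ otherwise. This is Schweitzer's aperiodicity transformation [10]. All rewards lie in $[-\sigma,1]$, and using *leave* at every stage shows that $x^*\equiv1$.

LEMMA 4. *Every $f\in F$ has exactly one ergodic class, which is aperiodic. Condition (LD) holds with $l=5m+12$, $c=2^{-l-9}$ and $K_f$ a single state.*

PROOF. First consider $\tilde p$ under $f$. From any state, some $z_k$ is reached within $m+4$ steps with probability at least $1/2$. For each $k$ there is $k'\in\{k-1,k+2\}$ such that $z_{k'}$ is reached from $z_k$ within $m+2$ steps with probability at least $1/4$.

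The map $k\mapsto k'$ on five points has no cycle of length 1 or 2. It therefore has exactly one cycle. A fixed point $k_f$ chosen on this cycle is reached from every $k$ in at most four iterations. Thus $z_{k_f}$ is visited within $l$ steps with probability at least $2^{-9}$, from any state.

In the actual model $P(f)^l=2^{-l}\sum_j\binom lj\tilde P(f)^j$. Hence (1) holds with $K_f=\{z_{k_f}\}$, and this implies all the assertions. ∎

So $x(f)$ is a constant, which we write as $x$, and $u_f=0$. Let $h$ be $h(f)/2$ plus any constant, and call $r(i,a)+\tilde p(i;a)h$ the *score* of $a$ at $i$. Then $v_f(i,a)$ equals the score minus $x+h(i)$. Thus $\Phi$ maximizes the score, and the current action has score $x+h(i)$.

A policy is *regular of phase $t$* if it satisfies the following.

(R1) In blocks $t+1,t+2,t+3$, the last stage uses *leave* and the others use *next*. In block $t+4$, all stages use *leave*. In block $t$, each stage uses *next* or *close*.

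(R2) The gates of block $t+1$ rest or hold, and those of block $t+2$ rest or fire. All other gates rest.

(R3) The cell $C_{t+1}^q$ is on if and only if $G_{t+1}^q$ rests.

(R4) All probes outside block $t+3$ pass.

The regular policies of a given phase form a closed set. For such a policy define:

- $X_0$, the set of $q$ for which $C_t^q$ is on;
- $X_1$ and $X_2$, the sets of $q$ for which $G_{t+1}^q$ and $G_{t+2}^q$, respectively, rest;
- $Y$, the set of $\xi$ for which $O_{t+3}^\xi$ diverts.

Let $s$ be the first stage of block $t$ that closes. Under $\tilde p$, an excursion from $z_t$ passes through $s$ stages, a cell, a resting gate, and the stages of blocks $t+2$ and $t+1$. Its mean length is $2m+s+3$ and its mean reward is $(2m+s+3)W_s(X_0)$. Hence

$$x=W_s(X_0)\in[0,\varepsilon]. \tag{5}$$

LEMMA 5. *Let $f$ be regular of phase $t$, with average reward $x<W_m(X_1)$. Then $\Phi f$ is regular of phase $t+1$. Its average reward is $W_s(X_1)$, where $s$ is the least index with $W_s(X_1)>x$. Its sets are*

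$$X_1'=X_2,\qquad X_2'=\Bigl\{q:\ x+\sum_{\xi\in Y}\kappa_q(\xi)\ge\tau_q\Bigr\},\qquad Y'=\{\xi:\ b(\xi)>x\}. \tag{6}$$

PROOF. Put $\theta=1-x$ and normalize $h(z_t)=0$. By (R1),

$$h(z_{t+j})=jm\theta\quad(0\le j\le3),\qquad h(z_{t+4})=\sigma\theta .$$

Thus $D_k=h(z_{k-1})-h(z_k)$ equals $\sigma\theta$ for $k=t$, equals $-\theta$ for $k=t+4$, and equals $-m\theta$ otherwise. We examine the four kinds of state in turn.

*Probes.* At $O_k^\xi$, the score of *divert* minus that of *pass* is

$$(\sigma+1)b(\xi)-\sigma-x+D_{k+1}.$$

For $k=t+4$ this equals $(\sigma+1)(b(\xi)-x)$. For $k=t+3$ it equals $-(\sigma+1)(1-b(\xi))<0$, and for the other blocks it is smaller still. The probes of block $t+4$ currently pass, so they continue to do so at a tie. This gives (R4) and the set $Y'$ for $\Phi f$.

*Gates.* Put $y=h(G_k^q)-h(z_{k+2})$, and subtract $h(z_{k+2})$ from the three scores. Then *rest* scores $y/2$ and *hold* scores $-1$. By the computation for probes, *fire* scores

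$$\sigma\Bigl(\tau_q-x-\sum_{\xi\in Y}\kappa_q(\xi)\Bigr)-x\qquad\text{if } k=t+3 .$$

In the other blocks it scores $-\sigma(1-\tau_q)-x+D_{k+2}<-6$. There are three cases.

- A resting gate has $y=-2x$. It switches to *fire* if $k=t+3$ and $q\notin X_2'$, and otherwise continues to rest.
- A firing gate lies in block $t+2$ and has $y<-6$. It switches to *hold*.
- A holding gate lies in block $t+1$ and has $y=-1-x$. It switches to *rest*.

This gives (R2) and the sets $X_1',X_2'$ for $\Phi f$.

*Cells.* The score of *on* minus that of *off* is $1/2+y+2x$. This equals $1/2$ if the gate rests and is negative otherwise. So a cell is on under $\Phi f$ exactly when its gate rests under $f$. This gives (R3) for $\Phi f$, and also $X_0'=X_1$.

*Stages.* By the computation for cells, *close* at $z_k^s$ scores

$$-(2m+s-1)+h(z_{k+2})-3x+E, \tag{7}$$

where $E\le1/4$. For $k=t+1$, (R3) gives $E=(2m+s+3)W_s(X_1)$.

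In block $t+j$, $1\le j\le3$, the current action at stage $s$ scores $x+(jm-s+1)\theta$. For $s<m$ this exceeds the score of *leave*. Subtracting it from (7) gives

$$(2m+s+3)\bigl(W_s(X_1)-x\bigr)\quad\text{if } j=1,\qquad\text{at most } \tfrac54-m<0\quad\text{if } j=2 .$$

Hence exactly the stages of block $t+1$ with $W_s(X_1)>x$ switch to *close*. They include the last stage, by assumption. The stages of block $t+2$ do not change.

In blocks $t+3$, $t+4$ and $t$, the score (7) is at most $1/4$, whereas *leave* scores at least 1. So *close* is not chosen there, and the stages of block $t+3$ do not change. In block $t+4$, *next* beats *leave* by $\theta$ wherever it is available. In block $t$ we have $h(z_t^s)\le(m-1)\theta+1/4<\sigma\theta$ for all $s$, so every stage switches to *leave*.

Thus (R1) holds for $\Phi f$, and (5) gives its average reward. ∎

Every switch in this proof is to a unique maximizer. The ordering of the actions is therefore irrelevant.

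THEOREM 2. *Let $n\ge1$ be an integer and $\varepsilon>0$. There is a model with at most three actions per state which satisfies Condition (LD), has one aperiodic ergodic class under each stationary policy, and has $x^*\equiv1$. It has an initial policy from which every run satisfies*

$$x(f_\alpha)\le\varepsilon\qquad\text{for all }\alpha\le\omega^n .$$

*Hence $\omega^\omega$ in Theorem 1(b) cannot be replaced by a smaller ordinal.*

PROOF. Take $\gamma=\omega^n$ and $m=2n+1$, and decrease $\varepsilon$ if necessary. For $\xi<\gamma$ define the non-decreasing maps

$$\varphi_1(\xi)=\xi+3,\qquad \varphi_{2j}(\xi)=\xi+\omega^j+1,\qquad \varphi_{2j+1}(\xi)=\xi+\omega^j+2\qquad(1\le j\le n).$$

Their values are at most $\gamma+2$. Put $\psi_s(\beta)=\sup_{\xi<\beta}\varphi_s(\xi)$, with $\psi_s(0)=0$. Let $Q_s=\{(s,\xi):\xi<\gamma\}$, and for $q=(s,\xi)$ set

$$w_q=b(\varphi_s(\xi))-b(\psi_s(\xi)),\qquad \tau_q=b(\xi),\qquad\kappa_q=0 .$$

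Write $[\beta]=\{(s,\xi)\in Q:\xi<\beta\}$. Transfinite induction and the continuity of $b$ give

$$W_s([\beta])=b(\psi_s(\beta))\qquad(\beta\le\gamma). \tag{8}$$

We number the run from 3, which changes no infinite index. Let $\alpha^-$ be the predecessor of $\alpha$ if there is one, and let $\alpha^-=\alpha$ otherwise. We claim that for $3\le\alpha\le\gamma$,

$$f_\alpha\text{ is regular},\qquad x(f_\alpha)=b(\alpha),\qquad X_1=[\alpha^-],\qquad X_2=[\alpha]. \tag{9}$$

Choose $f_3$ regular, with the first stage of block $t$ closing and with $X_0=[1]$, $X_1=[2]$, $X_2=[3]$. It satisfies (9) by (5) and (8).

Assume (9) for some $\alpha<\gamma$. Since $\psi_m(\alpha^-)=\gamma+2$, Lemma 5 applies. By (6), the new sets are $[\alpha]$ and $[\alpha+1]$. It remains to show that the first of $\psi_1(\alpha^-),\dots,\psi_m(\alpha^-)$ to exceed $\alpha$ equals $\alpha+1$.

If $\alpha=\xi+2$, then $\psi_1(\alpha^-)=\xi+3=\alpha+1$.

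Otherwise $\alpha$ is $\lambda$ or $\lambda+1$, where $\lambda=\alpha^-$ is a limit ordinal. Let $j$ be the last exponent in the Cantor normal form of $\lambda$. Then $\xi+\omega^j\le\lambda$ for all $\xi<\lambda$, with equality for some $\xi$. It follows that

$$\psi_s(\lambda)\le\lambda\quad(s<2j),\qquad\psi_{2j}(\lambda)=\lambda+1,\qquad\psi_{2j+1}(\lambda)=\lambda+2 .$$

This gives the required value in both cases.

Finally, let $\lambda\le\gamma$ be a limit ordinal, and let $f_\lambda$ be any limit of policies $f_{\alpha_i}$ with $\alpha_i\uparrow\lambda$. Along a subsequence the phase is constant, so $f_\lambda$ is regular. Both $[\alpha_i^-]$ and $[\alpha_i]$ converge pointwise to $[\lambda]$. Also $x(f_\lambda)=b(\lambda)$ by Lemma 1. This proves (9), and the theorem follows because $b\le\varepsilon$. ∎

The next theorem shows that Theorem 1(b) does require a choice of limit points.

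THEOREM 3. *Let $\gamma$ be a countable ordinal and $\varepsilon>0$. There is a model with at most three actions per state, one aperiodic ergodic class under each stationary policy, and $x^*\equiv1$, in which some run has $x(f_\gamma)\le\varepsilon$. The rewards lie in $[-13,1]$, and Condition (LD) holds with constants independent of $\gamma$ and $\varepsilon$.*

PROOF. We may assume that $\gamma$ is a limit ordinal and $\varepsilon\le1/60$. Take $m=4$ and the following data.

- $Q_1$ and its data are defined as in Theorem 2.
- For $s=2,3$, $Q_s=\{(s,\xi):\xi<\gamma\}$, with weights $b(\xi+1)-b(\xi)$.
- $Q_4$ has one element, with weight $b(\gamma+2)$, threshold 0 and no corrections.

For a limit ordinal $\lambda<\gamma$, call $(2,\lambda)$, $(3,\lambda)$ and $(3,\lambda+1)$ the *$\lambda$-indices*. Every element $(s,\xi)$ of $Q_2\cup Q_3$ which is not a $\lambda$-index for any $\lambda$ has threshold $b(\xi)$ and no corrections.

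For each such $\lambda$ choose ordinals $\eta_i=\eta_i(\lambda)\uparrow\lambda$, with $\eta_1\ge3$ and $\eta_{i+1}>\eta_i+1$. Give the $\lambda$-indices the threshold $b(\lambda)$ and the corrections

$$\kappa(\eta_i+1)=b(\eta_{i+1})-b(\eta_i)\qquad(i\ge1),$$

all others being zero. Define

$$Z(\alpha)=\Bigl\{q:\ b(\alpha)+\sum_{\xi\ge\alpha}\kappa_q(\xi)\ge\tau_q\Bigr\}.$$

Suppose $\alpha<\lambda$, and let $i$ be least with $\eta_i+1\ge\alpha$. For a $\lambda$-index the sum equals $b(\lambda)-b(\eta_i)$. Hence a $\lambda$-index belongs to $Z(\alpha)$ exactly when $\alpha\ge\lambda$ or $\alpha\in\{\eta_i,\eta_i+1\}$ for some $i$.

If $\lambda'>\lambda$, only finitely many $\eta_i(\lambda')$ lie below $\lambda$. Therefore $Z(\eta_i(\lambda))$ and $Z(\eta_i(\lambda)+1)$ converge pointwise to the same set $Z_\lambda$. It consists of $Q_4$, all $(s,\xi)$ with $\xi<\lambda$, and the $\lambda$-indices. We have

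$$\begin{gathered}W_1(Z(\xi))=b(\xi+3),\\ W_1(Z_\lambda)=b(\lambda),\qquad W_2(Z_\lambda)=b(\lambda+1),\qquad W_3(Z_\lambda)=b(\lambda+2).\end{gathered} \tag{10}$$

As before, start from a regular $f_3$ with average reward $b(3)$. This time take $X_1=Z(1)$, $X_2=Z(2)$ and $Y=\{\xi:\xi\ge3\}$. At each limit ordinal $\lambda<\gamma$, choose for $f_\lambda$ a limit point of the policies $f_{\eta_i(\lambda)+2}$.

We claim that for $3\le\alpha<\gamma$ the policy $f_\alpha$ is regular, with average reward $b(\alpha)$, with $Y=\{\xi:\xi\ge\alpha\}$, and with

$$(X_1,X_2)=\begin{cases}(Z(\xi),Z(\xi+1))&\text{if }\alpha=\xi+2,\\ (Z_\lambda,Z_\lambda)&\text{if }\alpha=\lambda\text{ is a limit ordinal},\\ (Z_\lambda,Z(\lambda))&\text{if }\alpha=\lambda+1\text{ with }\lambda\text{ a limit ordinal}.\end{cases}$$

All these sets contain $Q_4$, so Lemma 5 applies at every step. Together with (10), it proves the successor case. The limit case follows from the convergence to $Z_\lambda$ and Lemma 1. Thus $x(f_\gamma)=b(\gamma)\le\varepsilon$. The assertions on the constants follow from Lemma 4 with $m=4$. ∎

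## 5. Comments on Condition (LD).

Condition (LD) lets the set $K_f$ depend on $f$, and the examples rely on this freedom. The next proposition is a variant of the known convergence results mentioned in Section 1. We include it for comparison.

PROPOSITION. *Suppose (UD) holds, every $f\in F$ has one ergodic class, and some state $i_0$ belongs to all these classes. Then $f_\omega$ is average optimal in every run.*

PROOF. Choose integers $n_i\to\infty$ such that $f_{n_i+j}\to g_j$ for every $j$. All $g_j$ have the constant average reward $x=x(f_\omega)$. Since $u_f=0$ for every $f$, (K2) gives $v(g_j,g_{j+1})\ge v(g_j,f)$ for all $f\in F$. In particular, $v(g_j,g_{j+1})\ge0$.

Define $P$ and $d$ as in Lemma 2. Then $d=v(g_j,g_{j+1})+Pd$, so $d\ge P^*d$, with equality on $R(g_{j+1})$. Hence $P^*d$ is the constant $d_{i_0}$, and $d-d_{i_0}\ge v(g_j,f)$. By (2),

$$P(f)^*d-d_{i_0}\ge x(f)-x .$$

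Summing over $j$ and using (K2) gives $x(f)\le x$. Now apply (K3). ∎

Our examples do not contradict Theorem 4 of [9], which concerns a single step. They show that it cannot be strengthened to a convergence theorem for Howard's rule, even under (LD). The successive approximations of [9, Theorem 5] do yield $x^*$ in all these models.

The lower bounds concern Howard's rule only, and not every choice of improving actions allowed in [9]. In Theorem 2, the model and its constants depend on $n$. We do not decide whether a single model satisfying (UD) can force every run from some policy to take the full $\omega^\omega$ steps.
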